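# Detectable but Not Localizable: Sharp Limits for Drift-Based Anomaly Localization in Contractive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to localize a leakage is to train a classifier that separates sensor data from before and after the event, and to ask which sensors it uses. Vaquet et al. support this approach by showing that, under contractive dynamics, the effect of an anomaly decays exponentially with distance. We determine how much localization this assumption can deliver. We consider steady states with random demands under independent Gaussian sensor noise, and assume that the noise level and both data distributions are known exactly.

Let $\lambda$ be the bound on the total effect in units of the noise, and suppose that accuracy $(1+\gamma)/2$ is attainable. We identify explicit thresholds $\gamma_1(\lambda)>\gamma_2(\lambda)>\cdots$. If $\gamma<\gamma_k$, anomalies at $k$ arbitrarily distant sensors can generate identical distributions, even with independent demands and arbitrarily strong contraction. If $\gamma>\gamma_{k+1}$, a method that knows the graph can name $k$ nodes, one of which is within a size-independent distance of the anomaly. Between these thresholds the optimal list length is therefore exactly $k$. At fixed accuracy it has order $\lambda e^{\lambda^2/8}$ for large $\lambda$.

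Without the graph, a feature importance based on reading the sensors twice attains at least one twelfth of the optimal success probability $1/k$. Mean shifts, linear weights and permutation importance have no size-independent guarantee.

**Keywords:** Anomaly Localization, Concept Drift, Model-Based Drift Explanations, Lower Bounds, Gaussian Symmetrization, Shapley Effects.

## 1 Introduction

An operator who learns that a water network is leaking still has to decide where to send a repair crew. Usually only some of the nodes carry sensors, the demands fluctuate, and no reliable hydraulic model exists. Methods that work from the measurements alone are therefore attractive.

Vaquet et al. [1] propose model-based drift explanations [2] for this task. A classifier learns to tell whether a sample was taken before or after the anomaly, and its most important features are reported. Their theoretical support is a decay theorem: if the dynamics contract with constant $C_s<1/(\deg G+1)$, the effect of an anomaly decreases exponentially with graph distance. From this they argue that nearby sensors matter most to the classifier. Their experiments are encouraging, but leave some regions of poor localization unexplained.

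Related guarantees rest on additional structure. Komnick et al. [3] characterize the features directly affected by drift in a faithful causal model. For linear structural equations, Li et al. [4] identify the root cause in the acyclic case, and Schkoda and Janzing [5] obtain a shortlist in the cyclic case. With unobserved nodes, the score in [5] spreads along chains of latent common causes. Conditional tests [6] and Shapley values [7] have been used to find anomalous sensors. It is also well known that a classifier may rely on features that carry no signal of their own [8]. We are not aware of a result that determines the best possible localization under the nonlinear assumptions of [1].

In this work, we give such a result for steady states observed under Gaussian sensor noise.

1. We construct networks in which an anomaly changes only its own node and is detectable, yet can be at any of $k$ arbitrarily distant sensors (Theorem 1). Knowing the complete model does not help.
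2. We prove that the detection accuracy in this construction is the largest possible. This gives the exact number of locations that a method knowing the graph must name, for every accuracy strictly between two thresholds (Theorem 2 and Corollary 1).
3. We give a drift explanation that needs no topology and, for a sufficiently accurate classifier, comes within a universal factor of the optimal success probability (Theorem 3 and Corollary 2).

Both positive results concern exact distributions. They hold for every $C_s<1$, with no condition on degrees, sensor placement or the demand distribution.

Section 2 fixes the model, and Section 3 presents the lower bound. Section 4 develops the two methods, which Section 5 contrasts with existing importance scores. Section 6 discusses limitations. The proofs are collected in the appendix.

## 2 Modeling Anomalies as Drift

We use the model of [1]. The infrastructure is a finite graph $G$ with sensors $S\subseteq V(G)$. We write $S_r(v)$ for the set of sensors at distance at most $r$ from $v$.

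A transition function $O:\mathbb R^{V(G)}\times\mathbb R^{V(G)}\to\mathbb R^{V(G)}$ updates the observables $o$ given the demands $d$. Its component $O_u(o,d)$ depends only on $d_u$ and on the values of $o$ at $u$ and its neighbors. For constants $0<C_s<1$, $C_d>0$ and $0<\alpha\le1$ we assume

$$
\|O(o,d)-O(o',d')\|_1\le C_s\|o-o'\|_1+C_d\|d-d'\|_1^\alpha .\tag{1}
$$

The unique fixed point of $O(\cdot,d)$ is the steady state $O(d)$.

The demand $D$ is a random vector with an arbitrary law, so hidden common causes are allowed. An anomaly of size $a>0$ at node $v$ (type I in [1]) adds $a\mathbf e_v$ to the demand. The time $T$ is uniform on $\{0,1\}$ and indicates whether the anomaly is present. We choose units in which the sensor noise has variance one. A measurement is then

$$
M=X_T+Z,\qquad X_t=O(D+ta\mathbf e_v)_S,\qquad Z\sim\mathcal N(0,I),
$$

where $D,T,Z$ are independent. Let $\mathcal D_t$ be the law of $X_t+Z$, and define the *signal-to-noise ratio* and its tails by

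$$
\lambda=\frac{C_da^\alpha}{1-C_s},\qquad \tau_r=\lambda C_s^{\,r+1}.
$$

The usual error bound for fixed-point iteration gives exponential decay without the degree condition of [1].

**Lemma 1.** *For every demand and every integer $r\ge0$, we have $\|X_1-X_0\|_1\le\lambda$ and $\|(X_1-X_0)_{S\setminus S_r(v)}\|_1\le\tau_r$.*

Localization is only meaningful if the drift is visible. The *advantage* of a Borel classifier $f:\mathbb R^S\to\{0,1\}$ is $\gamma(f)=\int f\,d\mathcal D_1-\int f\,d\mathcal D_0$. Its accuracy is $(1+\gamma(f))/2$. The largest advantage is the total variation distance $\mathrm{TV}(\mathcal D_0,\mathcal D_1)$.

**Definition 1.** A *scenario* consists of $G,S,O$, the law of $D$, the size $a$ and the node $v$. The class $\mathcal C(\lambda,C_s,\gamma)$ contains the scenarios with constants $\lambda,C_s$ in which some classifier has advantage at least $\gamma$.

A *method* receives $\mathcal D_0,\mathcal D_1$ and these three constants, and returns a possibly random list of nodes. It *succeeds at radius $r$* if one of them is within distance $r$ of $v$. The method is

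- *topology-free* if it receives nothing else and returns sensors,
- *topology-aware* if it also receives $G$ with the sensor positions,
- *informed* if it receives the entire scenario except $v$.

We are interested in radii that depend on $\lambda,C_s,\gamma$ only, and in particular not on the size of the network.

## 3 A Lower Bound for Anomaly Localization

Suppose that $k$ sensors show random integer multiples of $\lambda$, and that the other sensors reveal what the sum of these integers should be. An anomaly that increases one integer is detected because the balance no longer holds. The balance does not show which integer has changed. The accuracy of detection then depends on how well the sum can be recovered from noisy readings.

**Definition 2.** Write independent standard normal variables as $Z_i=\lambda N_i+Y_i$ with $N_i\in\mathbb Z$ and $Y_i\in[0,\lambda)$. Let $J=N_1+\dots+N_k$ and

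$$
\gamma_k(\lambda)=\mathbb E\,\max_{j\in\mathbb Z}\mathbb P[J=j\mid Y_1,\dots,Y_k].
$$

Thus $\gamma_k$ is the best probability of guessing $J$ from the remainders. With $\Phi$ the normal distribution function, $\gamma_1=1-2\Phi(-\lambda/2)$. Guessing each $N_i$ separately shows that $\gamma_k\ge\gamma_1^k$. The sequence is strictly decreasing, because convolution with a distribution of full support on $\mathbb Z$ strictly lowers the largest atom.

The next theorem realizes this idea with local dynamics and independent demands. The balance is transmitted over any distance, although every sensor is noisy and the signal amplitudes stay bounded.

**Theorem 1.** *Let $\lambda>0$, $C_s\in(0,1)$, $k\ge1$ and $0<\gamma<\gamma_k(\lambda)$. For every $R$ there is a system with constants $\lambda,C_s$ and $\alpha=1$, with independent demands on a planar graph of maximum degree four, that has sensors $v_1,\dots,v_k$ at pairwise distance greater than $R$ such that:*

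1. *an anomaly at $v_i$ changes the steady state at no node other than $v_i$;*
2. *the distribution $\mathcal D_1$ is the same for all $k$ positions of the anomaly;*
3. *some classifier has advantage greater than $\gamma$ for all $k$ positions.*

*The local update rules and the finitely supported laws of the individual demands do not depend on $R$.*

*Alternatively, the dynamics can be chosen linear with nonnegative coefficients. Property 2 then holds approximately: for any prescribed $n$ and $\varepsilon>0$, the laws of $n$ independent samples are pairwise within total variation $\varepsilon$. In this version the range of the demands depends on $R,n,\varepsilon$.*

Take $R=2r$ in the first version. An informed method receives the same input in all $k$ scenarios, and each node it names is within distance $r$ of at most one $v_i$. Hence a list of $j$ nodes succeeds with probability at most $j/k$ in one of the scenarios. If demands and noise are drawn independently over time, the same is true for a method that observes an infinite stream.

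For $C_s<1/5$ these systems satisfy the hypotheses of the decay theorem in [1]. As an example, let $\lambda=10$ and $k=30{,}000$. Then $\gamma_k\ge1-2k\Phi(-5)>0.98$. An anomaly can thus be detected from a single measurement with 99% accuracy, while infinitely many independent measurements leave 30,000 distant positions equally plausible.

## 4 Methodology

We now show that Theorem 1 describes the worst case. We first assume that the graph is known, and then remove this assumption.

### 4.1 Localization with Known Topology

By Lemma 1, the noise-free data before the drift can be transformed into the data after the drift by moving essentially only the sensors near $v$. We treat every node with this property as a candidate.

Given laws $\mu_0,\mu_1$ on $\mathbb R^S$, call $U\subseteq S$ a *$(\lambda,\tau)$-carrier* if some coupling $(X_0,X_1)$ of these laws satisfies, almost surely,

$$
\|X_1-X_0\|_2\le\lambda,\qquad\|(X_1-X_0)_{S\setminus U}\|_2\le\tau .
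$$

Different carriers may use unrelated couplings, and the direction of the movement may depend on the state. Nevertheless, many disjoint carriers force the drift to be weak.

**Lemma 2.** *If $\mu_0,\mu_1$ have $k$ pairwise disjoint $(\lambda,\tau)$-carriers, then*

$$
\mathrm{TV}\big(\mu_0*\mathcal N(0,I),\ \mu_1*\mathcal N(0,I)\big)\le\gamma_k(\lambda)+\tau\sqrt{\frac{k}{2\pi}} .
$$

For $k=1$ this follows from the standard coupling bound for the Gaussian channel (see, e.g., [9]). For $\tau=0$, Theorem 1 shows that the bound is best possible for all $k$ and $\lambda$. The proof aligns the couplings by Gaussian symmetrization in the style of Ehrhard [10], and then applies Efron's monotonicity theorem [11].

**Theorem 2.** *Let $k\ge1$ and $r\ge0$ be integers with*

$$
\gamma>\gamma_{k+1}(\lambda)+\tau_r\sqrt{\frac{k+1}{2\pi}} .
$$

*Then a deterministic topology-aware method that returns at most $k$ nodes succeeds at radius $2r$ in every scenario of $\mathcal C(\lambda,C_s,\gamma)$.*

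Since $\tau_r\to0$, Theorems 1 and 2 match.

**Corollary 1.** *Let $\gamma_{k+1}(\lambda)<\gamma<\gamma_k(\lambda)$, and allow any radius depending only on $\lambda,C_s,\gamma$. The shortest list that guarantees success on $\mathcal C(\lambda,C_s,\gamma)$ has length exactly $k$. The best worst-case success probability of a single guess is exactly $1/k$. Both statements hold for topology-aware and for informed methods.*

In particular, stronger contraction reduces the radius in Theorem 2 but has no effect on the number of places that must be inspected.

### 4.2 Localization without Topology

Permutation feature importance replaces a reading by one from a different sample. This disturbs every sensor that helps to establish the balance, wherever it is located. We instead replace a reading by a second reading of the *same* steady state.

**Definition 3.** Let $\tilde M=X_T+\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. For $B\subseteq S$, let $M^B$ agree with $\tilde M$ on $B$ and with $M$ elsewhere. For a classifier $f$ with $\gamma(f)>0$, set

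$$
c(B)=\mathbb P[f(M^B)\ne f(M)].
$$

The *rereading importance* of sensor $s$ is the normalized Shapley value

$$
\pi_s=\frac{\mathbb E\,[\,c(B_s\cup\{s\})-c(B_s)\,]}{c(S)},
$$

where $B_s$ is the set of predecessors of $s$ in a uniformly random ordering of $S$.

Up to normalization, these are the Shapley effects of sensitivity analysis [12, 13], taken with respect to the sensor noise and averaged over the state. One double reading, one ordering and $|S|+1$ evaluations of $f$ give unbiased estimates of all numerators. Since $\mathcal D_t$ determines the law of $X_t$, the second reading is not additional information in the sense of Definition 1.

With $Z_1$ standard normal, define

$$
\theta(t)=e^{-t^2/8}\,\mathbb E\operatorname{sech}(tZ_1/2),\qquad\psi(t)=\frac1{\theta(t)}-1 .
$$

The function $\psi$ is increasing on $[0,\infty)$. It satisfies $\psi(t)\sim t^2/4$ as $t\to0$ and $\psi(t)\sim te^{t^2/8}/\sqrt{2\pi}$ as $t\to\infty$.

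**Theorem 3.** *In every scenario and for every classifier $f$ with $\gamma(f)>0$, the vector $\pi$ is a probability distribution on $S$. For all integers $r\ge0$,*

$$
\sum_{s\in S_r(v)}\pi_s\ \ge\ e^{-\tau_r^2/2}\,\frac{\big(\gamma(f)-\tau_r/\sqrt{2\pi}\big)_+^2}{\big(1-\gamma(f)^2\big)\,\psi(\lambda)} .
$$

The subtracted term is necessary. Take a path $v=u_0,\dots,u_{r+1}$ with $O_{u_0}=d_{u_0}$ and $O_{u_j}=C_so_{u_{j-1}}$. At the last node, add the term $C_so_{u_{r+1}}$ and place the only sensor. Its value shifts by exactly $\tau_r$. The best advantage is $2\Phi(\tau_r/2)-1\sim\tau_r/\sqrt{2\pi}$, although $S_r(v)$ is empty.

To compare Theorem 3 with Corollary 1, we estimate the thresholds.

**Lemma 3.** *For all $\lambda>0$ and $k\ge1$,*

$$
\frac{\psi(\lambda)}{6k}\le\frac{\gamma_k(\lambda)^2}{1-\gamma_k(\lambda)^2}\le\frac{\psi(\lambda)}{k}.
$$

**Corollary 2.** *If $\gamma_{k+1}(\lambda)<\gamma<\gamma_k(\lambda)$, then*

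$$
k<\frac{1-\gamma^2}{\gamma^2}\,\psi(\lambda)<6(k+1).
$$

*Moreover, take any classifier with advantage at least $\gamma$, for instance the Bayes classifier, and draw a sensor from $\pi$. This topology-free method succeeds with probability at least $1/(6(k+1))\ge1/(12k)$, at a radius depending only on $\lambda,C_s,\gamma$.*

## 5 Case Study

It remains to ask whether more familiar scores have a similar guarantee. We consider the population versions of the following scores from [1]:

- the mean shift and the Kolmogorov–Smirnov statistic of each sensor;
- the absolute weights of $\ell_2$-regularized logistic regression and linear SVMs;
- permutation feature importance, for any model and any integrable loss.

We also include the Shapley values of the mutual information $B\mapsto I(T;M_B)$. For categorical features, these are the asymptotic impurity importances of totally randomized trees [14].

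**Proposition 1.** *For all $\lambda>0$, $C_s\in(0,1)$, $n\ge3$ and $\varepsilon>0$, there is a scenario with independent demands on a cycle of $2n$ nodes, every second of which is a sensor, with the following properties. Each of the scores above takes the same value at all sensors. At the same time, $v$ is a sensor and some classifier has $\gamma(f)\ge\gamma_1(\lambda)-\varepsilon$ and $\pi_v\ge1-\varepsilon$.*

By Lemma 2, no scenario has advantage above $\gamma_1(\lambda)$, so this anomaly is almost as visible as possible. With ties broken at random, the listed scores succeed at radius $r$ with probability at most $(r+1)/n$. Rereading importance finds the anomalous node with probability at least $1-\varepsilon$.

## 6 Discussion

Exponential decay does not imply that a detectable anomaly can be localized, however strong the contraction is. Under Gaussian sensor noise, it does imply that the anomaly lies near one of a bounded number of places. That number is determined by the signal-to-noise ratio and the attainable accuracy. A suitable model-based explanation reaches the resulting success probability up to a universal factor, without any knowledge of the topology.

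The results have limitations. The lower bound is a worst case over the assumptions of [1] and is not a hydraulic model. Its exact version uses a non-monotone response, and its linear version needs widely spread demands. Stronger guarantees for water networks are therefore possible, but they must use more than (1). The method of Theorem 2 works with exact distributions, and we make no claim about its computational or sample cost. Theorem 3 assumes that a classifier has already been learned. We leave open the boundary cases $\gamma=\gamma_k(\lambda)$ and the best constant for topology-free methods.

## Appendix

We write $\varphi$ for the standard normal density. We repeatedly use the bound $\mathrm{TV}(\mathcal N(0,I),\mathcal N(\delta,I))\le\|\delta\|_2/\sqrt{2\pi}$.

### A Proofs for Section 2

**Proof of Lemma 1.** Fix a demand $d$. Set $o^0=O(d)$ and $o^{j+1}=O(o^j,d+a\mathbf e_v)$. By (1), $\|o^{j+1}-o^j\|_1\le C_s^jC_da^\alpha$, and so

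$$
\|O(d+a\mathbf e_v)-o^j\|_1\le\lambda C_s^j .
$$

By locality and induction, $o^j$ agrees with $o^0$ at all nodes at distance at least $j$ from $v$. Take $j=0$ and $j=r+1$. ∎

### B Proofs for Section 3

**Proof of Theorem 1.** We use a positive integer $b$, an odd integer $q\ge2b$ and an amplitude $\beta>0$, all chosen in Step 5.

*Step 1: The graph.* Let $\Gamma_0$ be a single edge from an *entry* to an *exit*. To obtain $\Gamma_{h+1}$, take three disjoint copies of $\Gamma_h$. Add a new entry with edges to the three old entries, and a new exit with edges from the three old exits. The entry and exit of $\Gamma_h$ have distance $2h+1$.

Fix $h\ge\max(R,1)$ and take $k$ copies of $\Gamma_h$, called *blocks*. Add a *link* $v_i$ from the exit of block $i$ to the entry of block $i+1$, with indices modulo $k$. The resulting graph $\Gamma$ is a ring of series-parallel graphs. It is planar and has maximum degree four.

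Obtain $G$ by subdividing each edge of $\Gamma$ with a sensor, which we name after the edge. The original nodes are called *junctions*. The links have pairwise distance greater than $R$.

*Step 2: The dynamics.* Put $a=(1-C_s)\lambda$ and $\kappa=4\max(\beta q,a)/C_s$. Each junction $x$ has demand $\kappa\ell_x$, where the labels $\ell_x$ are independent and uniform on $\{0,\dots,q-1\}$. Sensors have demand zero.

Let $\operatorname{saw}$ be the piecewise linear interpolation of $n\mapsto n\bmod q$, and let $\operatorname{tri}(t)=\operatorname{dist}(t,q\mathbb Z)$. These functions are $q$-Lipschitz and $1$-Lipschitz, respectively. Define

$$
\begin{aligned}
O_x(o,d)&=d_x&&\text{for a junction }x,\\
O_e(o,d)&=\beta\operatorname{saw}\Big(\frac{o_y-o_x}{\kappa}\Big)&&\text{for a block edge }e=(x,y),\\
O_e(o,d)&=C_so_e+a\operatorname{tri}\Big(\frac{o_y-o_x}{\kappa}+\frac{d_e}{a}\Big)&&\text{for a link }e=(x,y).
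\end{aligned}
$$

Changing $o$ by $t$ at a junction changes at most four outputs, each by at most $C_s|t|/4$. Changing $o$ by $t$ at a sensor changes at most one output, by at most $C_s|t|$. Changing a demand by $t$ changes at most one output, by at most $|t|$. Thus (1) holds with $C_d=\alpha=1$, and the signal-to-noise ratio is $\lambda$.

In the steady state, a block edge $(x,y)$ has value $\beta\cdot((\ell_y-\ell_x)\bmod q)$. The link $v_i=(x,y)$ has value $\lambda\operatorname{tri}(W_i)$, where

$$
W_i\equiv\ell_y-\ell_x+T\,\mathbf 1[v=v_i]\pmod q .
$$

This proves property 1.

*Step 3: The distributions agree.* Work modulo $q$. Let $\xi_i$ be the label of the entry of block $i$, and put $\bar\ell_x=\ell_x-\xi_i$ for $x$ in that block. Then $\xi$ is uniform on $\mathbb Z_q^k$ and independent of $\bar\ell$. The values of the block edges depend only on $\bar\ell$. Let $L$ be the sum of $\bar\ell$ over the exits of the $k$ blocks.

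The map $\xi\mapsto(\xi_{i+1}-\xi_i)_i$ is a homomorphism onto the vectors with sum zero. Hence, given $\bar\ell$ and $T$, the vector $W$ is uniform on

$$
\Big\{w\in\mathbb Z_q^k:\ L+\sum_iw_i=T\Big\}.\tag{2}
$$

This set does not depend on the position of the anomaly, which proves property 2. Since $L$ is uniform, it also follows that $W$ is uniform on $\mathbb Z_q^k$ given $T$.

*Step 4: Estimating $L$.* Recovering a distant label difference from noisy edge differences is a synchronization problem, as in [15]. On our blocks it is solved by recursive majority voting [16].

Rounding $M_e/\beta$ recovers the label difference along a block edge, except with probability at most $\eta=2\Phi(-\beta/2)$. Given the labels, these errors are independent. Assume $\eta\le1/27$.

Suppose that the difference across $\Gamma_j$ can be estimated with error probability at most $\eta$. Then each of the three branches of $\Gamma_{j+1}$ gives an estimate with error probability at most $3\eta$. Their majority fails with probability at most $3(3\eta)^2\le\eta$. By induction and summation over the blocks, we obtain an estimate $\hat L$ with $\mathbb P[\hat L\ne L\mid T]\le k\eta$, for every $h$.

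*Step 5: The classifier.* Let $\hat J$ be a measurable optimal guess in Definition 2. For $z\in\mathbb R^k$ put

$$
\Xi(z)=\sum_i\lfloor z_i/\lambda\rfloor-\hat J(z\bmod\lambda).
$$

Then $\Xi(z+\lambda n)=\Xi(z)+\sum_in_i$ for $n\in\mathbb Z^k$. For a standard normal vector $Z'$ in $\mathbb R^k$, we have $\mathbb P[\Xi(Z')=0]=\gamma_k(\lambda)$.

Let $f(M)=1$ if and only if some sign vector $\sigma\in\{\pm1\}^k$ satisfies

$$
\hat L+\Xi(\sigma_1M_{v_1},\dots,\sigma_kM_{v_k})\in\{1,\dots,b\}\pmod q .
$$

To analyze $f$, choose signs $s_i=s_i(W_i)$ with $W_i\equiv s_i\operatorname{tri}(W_i)$. Index the sign vectors by the set $F=\{i:\sigma_i\ne s_i\}$. By (2),

$$
L+\Xi\big((\sigma_iM_{v_i})_i\big)\equiv T-2\sum_{i\in F}W_i+\Xi\big((\sigma_iZ_{v_i})_i\big).\tag{3}
$$

For fixed $F$, the vector $\sigma$ is a function of $W$. Therefore $(\sigma_iZ_{v_i})_i$ is standard normal and independent of $(W,T)$. If $F\ne\emptyset$, then (3) is uniform modulo $q$ given $T$, because $q$ is odd. If $F=\emptyset$, it is distributed as $T+\Xi(Z')$. Reading membership modulo $q$, we get

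$$
\begin{aligned}
\mathbb P[f=1\mid T=1]&\ge\mathbb P[\Xi(Z')\in\{0,\dots,b-1\}]-k\eta,\\
\mathbb P[f=1\mid T=0]&\le\mathbb P[\Xi(Z')\in\{1,\dots,b\}]+2^kb/q+k\eta .
\end{aligned}
$$

As $q\ge2b$, the congruence $\Xi(Z')\equiv b$ implies $|\Xi(Z')|\ge b$. Thus

$$
\gamma(f)\ge\gamma_k(\lambda)-\mathbb P[|\Xi(Z')|\ge b]-2^kb/q-2k\eta .
$$

Choosing first $b$, and then $q$ and $\beta$, sufficiently large gives property 3. None of these choices depends on $R$.

*Step 6: The linear version.* Keep the graph, the form of the demands and the rule at junctions. Use $O_e=\beta(o_x+o_y)/\kappa$ on block edges and $O_e=C_so_e+a(o_x+o_y)/\kappa+d_e$ on links. Condition (1) and property 1 hold as before.

The graph $\Gamma$ has a proper two-coloring $\chi$ with values $\pm1$, in which the entries of the blocks have color $+1$ and their exits $-1$. Put $\ell'_x=\chi_x\ell_x$. Then $\ell_x+\ell_y=\chi_y(\ell'_y-\ell'_x)$ on each edge, so block edges show differences of $\ell'$ up to known signs.

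Define $W_i$ and $L$ from $\ell'$, now without reduction modulo $q$. The link $v_i$ has value $\lambda W_i$, and $L+\sum_iW_i=T$. Step 4 applies unchanged. Hence the classifier $\mathbf 1[\hat L+\Xi(M_{v_1},\dots,M_{v_k})\ge1]$ has advantage at least $\gamma_k(\lambda)-2k\eta$, which exceeds $\gamma$ for large $\beta$.

For $i<j$, move the anomaly from $v_i$ to $v_j$ and add one to $\ell'$ throughout blocks $i+1,\dots,j$. This leaves all sensor values unchanged. The shift changes the law of $\ell'$ by at most $|V(G)|/q$ in total variation. It therefore suffices to take $q\ge n|V(G)|/\varepsilon$. ∎

### C Proofs for Section 4

We need the discrete form of Efron's theorem [11], and recall its proof for completeness. We use the standard fact that convolution preserves log-concavity on $\mathbb Z$.

**Lemma 4.** *Let $N_1,\dots,N_k$ be independent, with positive log-concave mass functions on $\mathbb Z$. The conditional laws of $N$ given $\sum_iN_i=j$ and given $\sum_iN_i=j+1$ can be coupled so that the second vector is the first plus one of $\mathbf e_1,\dots,\mathbf e_k$.*

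**Proof.** The case $k=1$ is trivial. For $k=2$ with mass functions $p,p'$, the law of $N_1$ given the sum $j$ is proportional to $p(n)p'(j-n)$. The ratio $p'(j+1-n)/p'(j-n)$ is nondecreasing in $n$, so this law is stochastically nondecreasing in $j$. The same holds for $N_2=j-N_1$. The conditional quantile functions of $N_1$ therefore satisfy $Q_j\le Q_{j+1}\le Q_j+1$, and the quantile coupling works.

For larger $k$, apply this to $N_1$ and $N_2+\dots+N_k$. If the second quantity increases, couple its summands by induction. Otherwise keep them equal. ∎

**Proof of Lemma 2.** Let $U_1,\dots,U_k$ be the carriers. A superset of a carrier is a carrier, and adding constant coordinates does not change the total variation. We may thus assume that the $U_i$ are nonempty and partition $S$.

*Step 1: Symmetrization.* Let $A\subseteq\mathbb R^{U_1}\times\dots\times\mathbb R^{U_k}$ be a Borel set. For each value of the other coordinates, replace the section of $A$ in $\mathbb R^{U_1}$, of Gaussian measure $p$ say, by the half-line $(-\Phi^{-1}(p),\infty)\subseteq\mathbb R$. Do the same for $U_2,\dots,U_k$, in this order. By Fubini's theorem, the result is a Borel set $A^*\subseteq\mathbb R^k$ with the same standard Gaussian measure as $A$.

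We claim that, whenever $t_i\ge\|\delta_{U_i}\|_2$ for all $i$,

$$
A'+\delta\subseteq A\quad\Longrightarrow\quad (A')^*+t\subseteq A^* .\tag{4}
$$

Consider the first symmetrization. Let $p'$ be the measure of the section of $A'$ at $w$, and $p$ the measure of the section of $A$ at $w+\delta_{S\setminus U_1}$. The latter section contains the translate of the former by $\delta_{U_1}$. The Neyman–Pearson lemma for a Gaussian shift gives

$$
\Phi^{-1}(p)\ge\Phi^{-1}(p')-\|\delta_{U_1}\|_2 .
$$

So $z>-\Phi^{-1}(p')$ implies $z+t_1>-\Phi^{-1}(p)$. The inclusion therefore survives, with $\delta_{U_1}$ replaced by $t_1$ and the rest of the shift unchanged. Repeating the argument for the other blocks proves (4).

*Step 2: Averaging.* Let $E$ be a Borel set for which $\mathbb P[X_1+Z\in E]-\mathbb P[X_0+Z\in E]$ equals the total variation. Put $A_x=E-x$. On $\mathbb R^k$ define

$$
F_1(z)=\mu_1\{x:z\in A_x^*\},\qquad F_0(z)=\mu_0\{x:z+\tau\mathbf 1\in A_x^*\}.
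$$

The sets involved are jointly measurable in $(x,z)$, again by Fubini's theorem. The two functions depend only on $E,\mu_0,\mu_1$, and not on any coupling.

We always have $A_{x_1}+(x_1-x_0)=A_{x_0}$. Under the coupling for $U_i$, we may apply (4) almost surely with $t=\lambda\mathbf e_i+\tau\mathbf 1$. Hence

$$
F_1(z)\le F_0(z+\lambda\mathbf e_i)\qquad\text{for all }z\text{ and all }i.\tag{5}
$$

From now on let $Z$ be standard normal in $\mathbb R^k$. Symmetrization preserves measure, and the shift by $\tau\mathbf 1$ changes a Gaussian probability by at most $\tau\sqrt{k/(2\pi)}$. Thus

$$
\mathrm{TV}\le\mathbb E[F_1(Z)-F_0(Z)]+\tau\sqrt{k/(2\pi)} .\tag{6}
$$

*Step 3: Conditioning on the remainders.* Write $Z=\lambda N+Y$ as in Definition 2 and condition on $Y=y$. The $N_i$ are then independent, with log-concave mass functions proportional to $\varphi(y_i+\lambda n)$. In particular, $p_j=\mathbb P[J=j\mid Y=y]$ is unimodal in $j$.

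Put $m_j=\mathbb E[F_0(Z)\mid Y=y,J=j]\in[0,1]$. Lemma 4 and (5) give $\mathbb E[F_1(Z)\mid Y=y,J=j]\le m_{j+1}$. Therefore

$$
\mathbb E[F_1(Z)-F_0(Z)\mid Y=y]\le\sum_jm_j(p_{j-1}-p_j)\le\sum_j(p_{j-1}-p_j)_+=\max_jp_j .
$$

Average over $y$ and insert the result into (6). ∎

**Proof of Theorem 2.** The Gaussian characteristic function has no zeros, so $\mathcal D_t$ determines the law $\mu_t$ of $X_t$. Call a node $u$ a *candidate* if $S_r(u)$ is a $(\lambda,\tau_r)$-carrier for $\mu_0,\mu_1$. The method returns an inclusion-maximal set of candidates at pairwise distance greater than $2r$.

The carriers of these nodes are disjoint. By Lemma 2 and the assumption on $\gamma$, there are at most $k$ of them. By Lemma 1 and $\|\cdot\|_2\le\|\cdot\|_1$, the node $v$ is a candidate. By maximality, it is within distance $2r$ of a returned node. ∎

**Proof of Corollary 1.** Theorem 2 applies for sufficiently large $r$. A uniformly random entry of its list succeeds with probability at least $1/k$. The matching bounds for informed methods were derived after Theorem 1. ∎

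**Proof of Theorem 3.** Write $U=S_r(v)$ and $\tau=\tau_r$. Norms and inner products of functions are taken in $L^2$ of the standard Gaussian measure.

*Step 1: A formula for $\pi$.* For fixed $x$, let $f(x+Z)=\sum_{A\subseteq S}f_{x,A}(Z_A)$ be the orthogonal Hoeffding (ANOVA) decomposition. Put $w_A=\mathbb E\|f_{X_T,A}\|^2$. Since $f$ is binary,

$$
c(B)=2\,\mathbb E\operatorname{Var}\big(f(M)\mid X_T,Z_{S\setminus B}\big)=2\sum_{A\cap B\ne\emptyset}w_A .
$$

The classifier is not almost everywhere constant, so $c(S)>0$. In a random ordering, each element of $A$ is the first element of $A$ with probability $1/|A|$. Hence $\pi_s$ is proportional to $\sum_{A\ni s}w_A/|A|$, as in [12, 13], and $\pi$ is a probability distribution. Moreover,

$$
\sum_{s\in U}\pi_s=\frac{\mathbb E\,\iota(X_T)}{\mathbb E\operatorname{Var}(f(M)\mid X_T)},\qquad\iota(x)=\sum_{A\ne\emptyset}\frac{|A\cap U|}{|A|}\|f_{x,A}\|^2 .\tag{7}
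$$

Given $X_T$, the measurement is independent of $T$. The denominator in (7) is therefore at most

$$
\mathbb E\operatorname{Var}(f(M)\mid T)=\operatorname{Var}f(M)-\frac{\gamma(f)^2}{4}\le\frac{1-\gamma(f)^2}{4}.\tag{8}
$$

*Step 2: An intermediate distribution.* Fix $x_0,x_1$ such that $\delta=x_1-x_0$ satisfies $\|\delta_U\|_2\le\lambda$ and $\|\delta_{S\setminus U}\|_2\le\tau$. Let $g_t$ be the density of $\mathcal N((x_t)_U,I)$. Centering at the midpoint shows that

$$
\int\frac{2g_0g_1}{g_0+g_1}=\theta(\|\delta_U\|_2)=:\bar\theta .
$$

Let $g=2g_0g_1/(\bar\theta(g_0+g_1))$, which is a probability density. Then $\int g^2(1/g_0+1/g_1)=2/\bar\theta$. Reflection in the midpoint exchanges $g_0$ and $g_1$, so $\int g^2/g_t=1/\bar\theta$ for both $t$. If $U$ is empty, all these densities are read as $1$.

Let $\nu$ be the product of $g$ on $\mathbb R^U$ and $\mathcal N((x_0+x_1)_{S\setminus U}/2,I)$ on $\mathbb R^{S\setminus U}$. Fix $x\in\{x_0,x_1\}$. The density of $\nu$ relative to $\mathcal N(x,I)$, evaluated at $x+Z$, factors as $\rho(Z_U)\rho'(Z_{S\setminus U})$. Both factors have mean one. Their Hoeffding components satisfy

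$$
\sum_{\emptyset\ne A\subseteq U}\|\rho_A\|^2=\frac1{\bar\theta}-1\le\psi(\lambda),\qquad\|\rho'_B\|^2=\prod_{s\in B}\big(e^{\delta_s^2/4}-1\big).
$$

The second identity gives

$$
\sum_{B\subseteq S\setminus U}(1+|B|)\|\rho'_B\|^2=e^{\|\delta_{S\setminus U}\|_2^2/4}\Big(1+\sum_{s\notin U}\big(1-e^{-\delta_s^2/4}\big)\Big)\le e^{\tau^2/2}.
$$

*Step 3: Comparison.* We split

$$
\int f\,d\nu-\mathbb Ef(x+Z)=\mathbb E[f(x+Z)(\rho-1)\rho']+\mathbb E[f(x+Z)(\rho'-1)] .
$$

The second term compares two Gaussians whose means are at most $\tau/2$ apart. Its absolute value is at most $\tau/(2\sqrt{2\pi})$.

The first term equals $\sum\langle f_{x,A\cup B},\rho_A\rho'_B\rangle$, summed over $\emptyset\ne A\subseteq U$ and $B\subseteq S\setminus U$. By Cauchy–Schwarz, its square is at most

$$
\Big(\sum_{A,B}\frac{\|f_{x,A\cup B}\|^2}{1+|B|}\Big)\Big(\sum_{A,B}(1+|B|)\|\rho_A\|^2\|\rho'_B\|^2\Big)\le\iota(x)\,\psi(\lambda)\,e^{\tau^2/2}.
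$$

Here we used $1/(1+|B|)\le|A|/(|A|+|B|)$. Since $\nu$ is the same for $x_0$ and $x_1$,

$$
\mathbb Ef(x_1+Z)-\mathbb Ef(x_0+Z)\le\sqrt{\psi(\lambda)e^{\tau^2/2}}\Big(\sqrt{\iota(x_0)}+\sqrt{\iota(x_1)}\Big)+\frac{\tau}{\sqrt{2\pi}} .
$$

By Lemma 1, this applies to every realization of $(X_0,X_1)$. Taking expectations and using Jensen's inequality yields

$$
\gamma(f)-\frac{\tau}{\sqrt{2\pi}}\le2\sqrt{\psi(\lambda)\,e^{\tau^2/2}\,\mathbb E\,\iota(X_T)} .
$$

Together with (7) and (8), this proves the theorem. ∎

**Proof of Lemma 3.** *Upper bound.* Take the first system of Theorem 1 with $\gamma<\gamma_k$ and $R=2r$. Its rereading importance is the same in all $k$ scenarios, and the sets $S_r(v_i)$ are disjoint. By Theorem 3,

$$
1\ge k\,e^{-\tau_r^2/2}\,\frac{(\gamma-\tau_r/\sqrt{2\pi})_+^2}{(1-\gamma^2)\psi(\lambda)} .
$$

Let $r\to\infty$ and then $\gamma\uparrow\gamma_k$.

*Lower bound.* Suppose that an integer random variable has largest atom $p$. Adding an independent uniform variable on $[0,1]$ gives a density bounded by $p$, and such a density has variance at least $1/(12p^2)$. This is the classical bound $p\ge(1+12\operatorname{Var})^{-1/2}$.

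Apply it to $J$ given $Y$. With $\omega=\mathbb E\operatorname{Var}(N_1\mid Y_1)$, Jensen's inequality gives $\gamma_k\ge(1+12k\omega)^{-1/2}$. It remains to show that

$$
\omega\le\frac1{2\psi(\lambda)} .\tag{9}
$$

Put $x=\lambda^2/4$. From $\operatorname{sech}t\ge e^{-t^2/2}$ we get

$$
1/\theta(\lambda)\le H(x):=e^{x/2}\sqrt{1+x}.
$$

First let $x\le2$. With $u=1/(1+x)\le1$ we have $H''/H=(1+u)^2/4-u^2/2>0$, so $H$ is convex. Since $H(0)=1$ and $H(2)=e\sqrt3<5$, it follows that $\psi(\lambda)\le2x=\lambda^2/2$. Also $\lambda^2\omega=\mathbb E\operatorname{Var}(Z_1\mid Y_1)\le1$. This gives (9).

Now let $x\ge2$. Writing the conditional variance as a sum over pairs of values gives

$$
\omega=\sum_{n\ge1}n^2\int_{\mathbb R}\frac{\varphi(z)\varphi(z+n\lambda)}{\sum_{m\in\mathbb Z}\varphi(z+m\lambda)}\,dz\le\frac12\sum_{n\ge1}n^2\theta(n\lambda).
$$

For the inequality we kept only $m\in\{0,n\}$ in the denominator. By the definition of $\theta$,

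$$
\theta(n\lambda)\le e^{-(n^2-1)x/2}\theta(\lambda)\le e^{-(n^2-2)x/2}\sqrt{1+x}\;\theta(\lambda)^2 .
$$

For $n\ge2$, the factor in front of $\theta(\lambda)^2$ decreases in $x$. At $x=2$ we have $\sqrt3\sum_{n\ge2}n^2e^{-(n^2-2)}<0.96$. Hence

$$
\omega\le\frac{\theta(\lambda)+\theta(\lambda)^2}{2}\le\frac{\theta(\lambda)}{2(1-\theta(\lambda))},
$$

which is (9). ∎

**Proof of Corollary 2.** The function $\gamma^2/(1-\gamma^2)$ is strictly increasing, so the two inequalities follow from Lemma 3. The bound in Theorem 3 is nondecreasing in $\gamma(f)$. With $\gamma(f)$ replaced by $\gamma$, it converges to $\gamma^2/((1-\gamma^2)\psi(\lambda))>1/(6(k+1))$ as $r\to\infty$. ∎

### D Proofs for Section 5

**Proof of Proposition 1.** Use the dynamics of Step 2 in Appendix B with $q=2$. Let $\Gamma$ be a cycle with $n$ edges, of which one is the link $v$ and the others are block edges. The measurements are

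$$
M_v=\lambda W_v+Z_v,\qquad M_s=\beta W_s+Z_s\quad(s\ne v),
$$

where $W$ is uniform on the vectors in $\{0,1\}^n$ with parity $T$. Consequently, $T$ and any $n-1$ of the measurements are jointly independent. This has the following consequences.

- All mean shifts and Kolmogorov–Smirnov statistics vanish.
- Both classes have the same mean. By Jensen's inequality, an affine score has logistic or hinge loss at least that of a constant score. As the classes are balanced, the constant zero is optimal. The regularized weight vector is therefore zero.
- Replacing any one measurement by an independent copy turns the law of $(T,M)$ into the product of its marginals. This law is the same for every sensor, so all permutation importances agree.
- We have $I(T;M_B)=0$ for $B\ne S$, so all Shapley values of the mutual information agree.

Finally, estimate each bit by thresholding at half its amplitude, and let $f$ be the parity of the estimates. The errors are independent of each other and of $(W,T)$. They have probability $\eta_v=\Phi(-\lambda/2)$ at $v$ and $\eta_s=\Phi(-\beta/2)$ elsewhere. Hence

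$$
\gamma(f)=\prod_{s\in S}(1-2\eta_s),\qquad c(\{s\})=2\eta_s(1-\eta_s).
$$

Step 1 of the proof of Theorem 3 gives $\pi_s\le c(\{s\})/c(S)$ and $c(S)\ge c(\{v\})$. As $\beta\to\infty$, we thus have $\gamma(f)\to\gamma_1(\lambda)$ and $\pi_s\to0$ for all $s\ne v$. ∎
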